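# Anchoring Services in Continuous-Time Service Network Design with Holding Costs: New Relaxation, Exact Algorithm, and Resolution-Independent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic discretization discovery (DDD) solves the continuous-time service network design problem by adding time points to a relaxation until it becomes exact. With holding costs, Shu, Xu and Baldacci proved finite convergence for integer time data. We show that their relaxation may need almost every time point of the horizon, under any refinement strategy, even with one arc and two commodities. We then give a DDD algorithm that is exact for arbitrary real time data. Its numbers of iterations and time points are bounded in terms of the network size, the number of commodities and the maximum number of arcs in a route. For a fixed network of cycle rank $\beta$ and $K$ commodities with elementary routes, both numbers are $O(K^{\beta+1})$, whatever the times and costs. The algorithm rests on a relaxation in which every service must be linked, through other services, to a release time or a deadline. For each $\beta\ge1$, we also exhibit a network on which $\Omega(K^{\beta+1})$ time points are necessary for a broad class of interval relaxations, including ours.

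*Key words:* service network design, holding costs, dynamic discretization discovery, worst-case analysis

## 1. Introduction

Consolidation carriers save vehicles by letting shipments wait for one another. The continuous-time service network design problem (CTSNDP) of Boland et al. (2017) chooses the routes and dispatch times of the shipments. Its extension with holding costs (CTSNDP-HC), studied by Shu et al. (2024), also charges for the waiting.

An instance has a weakly connected, loopless *flat network* $\mathcal D=(\mathcal N,\mathcal A)$ and a set $\mathcal K$ of commodities. Arc $a$ has a travel time $\tau_a>0$, and each vehicle sent along it has capacity $u_a>0$ and cost $f_a>0$. Commodity $k$ consists of $q^k>0$ units that follow a single route. It is released at terminal $o^k$ at time $e^k\ge0$ and is due at terminal $d^k\ne o^k$ at time $l^k$. Each unit pays $c_a^k>0$ to traverse arc $a$, and $h_i^k\ge0$ per unit of time spent at terminal $i$. The objective is to minimize the sum of the fixed, flow and holding costs.

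We write $H=\max_k l^k$ for the horizon. Unless stated otherwise, the time data $\tau,e,l$ are arbitrary real numbers.

### 1.1. The effect of the time resolution

The main theorem of Shu et al. (2024, Theorem 3) states that, for integer time data and zero tolerance, their DDD algorithm finds an optimal solution in finitely many iterations. (We use the numbering of their January 2023 manuscript.) The proof relies on the finiteness of the unit-step time-expanded network, which has $|\mathcal N|(H+1)$ nodes. This guarantee deteriorates as time is measured more precisely, and it does not cover real data.

The dependence on $H$ comes from the relaxation itself. Consider two commodities that share a vehicle on a single arc. One pays for waiting at the origin, and the other pays at the same rate for waiting at the destination. Every common departure time is then optimal. Wherever a time point is missing, the relaxation lets the first commodity leave early and the second leave late in the same vehicle. The gap therefore stays open until almost all time points are present.

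Yet the vehicle can be moved, at no cost, until it leaves at the release time or arrives at the deadline. A relaxation needs to represent only these two schedules. We turn this observation into linear constraints for general networks.

### 1.2. Contributions of this paper

Let $\eta$ bound the number of arcs in a route. Let $\beta=|\mathcal A|-|\mathcal N|+1$ be the cycle rank of $\mathcal D$, and let $\rho$ be the smaller of $\beta$ and the number of distinct travel times. Our contributions are the following.

- We give a relaxation of the CTSNDP-HC in which each connected component of the used services contains a release or a deadline (Theorem 1). For integer data and elementary routes, it is at least as tight as that of Shu et al. on the same time points (Proposition 2).

- We give a DDD algorithm that is exact for real time data and stops within
$$2^{\rho+1}\,|\mathcal K|\,|\mathcal N|\binom{|\mathcal K|\eta+\rho}{\rho}$$
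iterations (Theorem 2). For elementary routes, this bound holds uniformly over all horizons and costs, and it is polynomial when $\rho$ is fixed. For integer data, the bound $|\mathcal N|(H+1)$ also holds.

- We show that no refinement strategy for the earlier relaxation has a horizon-independent guarantee, even with zero holding costs and a tolerance of 25% (Proposition 3).

- For every $\beta\ge1$, we construct instances on which our bound on the number of time points is optimal among interval relaxations, up to a factor $2^{O(\beta)}$ (Theorem 3).

These results concern iterations and model size. As in other DDD algorithms, every iteration solves a mixed-integer program (MIP). We report no computational experiments.

Section 2 reviews related works, and §3 describes the structure of optimal solutions. The algorithm is presented in §4 and the lower bounds in §5. Section 6 concludes. Most proofs are collected in §EC.1.

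## 2. Related works

### 2.1. Dynamic discretization discovery methods

Boland et al. (2017) introduced DDD for the CTSNDP. Marshall et al. (2021) built the relaxation on time intervals, as we do. Van Dyk and Koenemann (2023) and Helber (2026) let the discretization depend on the arc. Shu et al. (2025) improved the initial network and the refinement step, and Helber et al. (2026) studied smallest discretizations that remove all conflicts observed so far. These works do not charge for holding. To our knowledge, none of them gives an iteration bound independent of the horizon.

There are also exact formulations without a time expansion (Hewitt and Lehuédé 2023, Shu, Xu and Qi 2023). Helber et al. (2026) report that they work well when commodities have few paths, while DDD remains the leading method in general. Our upper and lower bounds concern methods that proceed by discretizing time.

### 2.2. Holding costs and the structure of optimal schedules

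The closest work is that of Shu et al. (2024). Besides the convergence theorem, they prove that integer data admit an optimal solution with integer times. They also introduce holding-time variables bounded by estimates of the departure and arrival times. Our treatment of holding times builds on theirs.

Moving a block of activities until it meets a time bound is a classical argument in scheduling (Garey et al. 1988, Neumann et al. 2000). Boland et al. (2017) use a one-sided version for zero holding costs, and He et al. (2022) exploit a related breakpoint property in DDD algorithms for time-dependent shortest paths. Proposition 1 is an argument of this kind. We impose the resulting structure inside the relaxation, using a single-commodity flow in the manner of Gavish and Graves (1978), and let it determine the new time points.

## 3. Modeling the CTSNDP-HC with real time data

### 3.1. Representing solutions

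A *timed path* of commodity $k$ is a walk $(a_1,\dots,a_n)$ from $o^k$ to $d^k$, called its *route*, together with departure times $t_1,\dots,t_n$. It is feasible if the *waits*
$$t_1-e^k,\qquad t_{p+1}-t_p-\tau_{a_p}\quad(1\le p<n),\qquad l^k-t_n-\tau_{a_n}$$
are nonnegative. Each pair $(a_p,t_p)$ is a *leg*.

Routes have at most $\eta$ arcs, and we put $L=|\mathcal K|\eta$. We cover two variants.

- *Routes are arbitrary walks*, as in Shu et al. (2024). The value $\eta=\lfloor H/\min_a\tau_a\rfloor$ imposes no restriction and does not depend on the unit of time.
- *Routes are elementary*, so that we may take $\eta=|\mathcal N|-1$. This loses nothing if $\mathcal D$ is acyclic. It also loses nothing if $h=0$, since waiting can then replace any closed subwalk.

We assume that every commodity has a feasible timed path.

A *solution* $\mathcal W$ selects one feasible timed path per commodity. Its *services* are the distinct pairs $(a,t)$ among its legs. A service with total load $q$ costs $f_a\lceil q/u_a\rceil$. We write $z_{fc}(\mathcal W)$ for the fixed and flow costs and $z_w(\mathcal W)$ for the holding cost. The infimum of their sum is denoted by $z^*$.

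### 3.2. Existence of a finite time-expanded network

The *service graph* $G(\mathcal W)$ has an undirected edge between $(i,t)$ and $(j,t+\tau_{ij})$ for each service $((i,j),t)$. Its vertices are the ends of these edges. The pairs $(o^k,e^k)$ and $(d^k,l^k)$ are called *anchors*. A solution is *anchored* if every component of its service graph contains an anchor.

A *step* leads from $(i,t)$ to $(j,t+\tau_{ij})$ if $(i,j)\in\mathcal A$, or to $(j,t-\tau_{ji})$ if $(j,i)\in\mathcal A$. Let $\Lambda$ be the set of pairs in $\mathcal N\times[0,H]$ that can be reached from an anchor in at most $L$ steps.

**Proposition 1.** *The CTSNDP-HC has an optimal solution that is anchored. All vertices of the service graph of an anchored solution belong to $\Lambda$.*

*Proof.* See §EC.1.1. □

The time-expanded network on $\Lambda$ is therefore exact for real data. Our algorithm does not enumerate $\Lambda$, but its analysis uses the following bounds.

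**Lemma 1.**

*(a) For all real time data, $|\Lambda|\le 2^{\rho+1}|\mathcal K||\mathcal N|\binom{L+\rho}{\rho}$.*

*(b) If all travel times are multiples of $\gamma>0$, then $|\Lambda|\le 2|\mathcal K||\mathcal N|\bigl(\min\{H,\,2L\max_a\tau_a\}/\gamma+1\bigr)$.*

*(c) If all time data are integers, then all times in $\Lambda$ are integers and $|\Lambda|\le|\mathcal N|(H+1)$.*

*Proof.* See §EC.1.2. □

## 4. An exact algorithm for real time data

Algorithm 1 states the method. Its components are defined in §4.1–§4.4, and its convergence is proved in §4.5.

> **Algorithm 1: Anchored DDD**
>
> 1. Initialize the time points $\mathcal T$ (§4.2).
> 2. Solve the relaxation $R(\mathcal T)$, and let $G(x)$ be the graph of its used service arcs (§4.1).
> 3. If every vertex of $G(x)$ is a point node, return the solution described by $x$ (§4.3).
> 4. Otherwise, propagate the anchor times along a spanning forest of $G(x)$, add the resulting times to $\mathcal T$ (§4.4), and go to Step 2.

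An *iteration* is one execution of Step 2.

### 4.1. An anchored relaxation

For each terminal $i$, let $\mathcal T_i\subset[0,H]$ be a finite set containing $0$, $H$ and the times of all anchors at $i$. It divides $[0,H]$ into *cells*: the singletons $\{t\}$ with $t\in\mathcal T_i$, and the open intervals between consecutive time points. The partially time-expanded network has three kinds of elements.

- There is a node $(i,I)$ for each cell $I$ at $i$. It is a *point node* if $I$ is a singleton and an *interval node* otherwise. We identify each anchor with its point node.
- A *holding arc* leads from each cell to the next cell at the same terminal.
- For $a=(i,j)$, a *service arc* $s$ leads from $(i,I)$ to $(j,I')$ whenever $J_s=I\cap(I'-\tau_a)$ is nonempty.

Let $S_a$ be the set of service arcs of $a$, and let $S=\bigcup_aS_a$. The intervals $J_s$, $s\in S_a$, partition the departure times $[0,H-\tau_a]$. They form the common refinement of two partitions into intervals, so $|S_{ij}|<2(|\mathcal T_i|+|\mathcal T_j|)$. When the time data are integers, we discard service arcs whose set $J_s$ contains no integer.

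The model has the following variables.

- The integer $x_s^k\ge0$ counts the traversals of service or holding arc $s$ by commodity $k$.
- The integer $y_s\ge0$ counts the vehicles on service arc $s$.
- The continuous variable $t_a^k$ is the sum of the departure times of $k$ on arc $a$.
- The continuous variable $w_i^k\ge0$ is the total wait of $k$ at terminal $i$.
- The free variable $g_s$ is an auxiliary flow on service arc $s$.

Write $X_s=\sum_kx_s^k$. Let $b_i^k$ equal $-e^k$ at $o^k$, $l^k$ at $d^k$, and zero elsewhere. The symbols $\delta^+$ and $\delta^-$ denote outgoing and incoming arcs. Relaxation $R(\mathcal T)$ is

$$z_R(\mathcal T)=\min\ \sum_{a\in\mathcal A}\sum_{s\in S_a}\Bigl(f_ay_s+\sum_kc_a^kq^kx_s^k\Bigr)+\sum_k\sum_ih_i^kq^kw_i^k \tag{1}$$

subject to

$$\sum_{s\in\delta^+(v)}x_s^k-\sum_{s\in\delta^-(v)}x_s^k=\begin{cases}1&v=(o^k,\{e^k\}),\\-1&v=(d^k,\{l^k\}),\\0&\text{otherwise,}\end{cases}\qquad\forall k,v, \tag{2}$$

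$$\sum_kq^kx_s^k\le u_ay_s\qquad\forall a,\ s\in S_a, \tag{3}$$

$$\sum_{s\in S}x_s^k\le\eta\qquad\forall k, \tag{4}$$

$$\sum_{s\in S_a}(\inf J_s)\,x_s^k\le t_a^k\le\sum_{s\in S_a}(\sup J_s)\,x_s^k\qquad\forall k,a, \tag{5}$$

$$w_i^k=b_i^k+\sum_{a\in\delta^+(i)}t_a^k-\sum_{a\in\delta^-(i)}\Bigl(t_a^k+\tau_a\sum_{s\in S_a}x_s^k\Bigr)\qquad\forall k,i, \tag{6}$$

$$\sum_{s\in S\cap\delta^-(v)}g_s-\sum_{s\in S\cap\delta^+(v)}g_s=\sum_{s\in S\cap\delta^+(v)}X_s\qquad\forall v\text{ that is not an anchor}, \tag{7}$$

$$-LX_s\le g_s\le LX_s\qquad\forall s\in S. \tag{8}$$

In the elementary variant, we also require that each commodity enters each terminal at most once and never enters its origin.

Constraints (7)–(8) are the essential addition. They use one continuous variable per service arc and no further integer variables. Let $G(x)$ be the undirected graph formed by the service arcs with $X_s>0$ and their ends.

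**Lemma 2.** *Let $x$ be a nonnegative integer vector satisfying (4). Then (7)–(8) have a solution $g$ if and only if every component of $G(x)$ contains an anchor.*

*Proof.* See §EC.1.3. □

These constraints may exclude optimal solutions, but they keep every anchored solution.

**Theorem 1.** *For every $\mathcal T$ as above, $z_R(\mathcal T)\le z^*$.*

*Proof.* See §EC.1.4. □

For comparison, we recall the relaxation of Shu et al. (2024, (19)–(23)), which is defined for integer data. We denote its value by $z_0(\mathcal T)$. Arc $(i,j)$ has one copy for each $t\in\mathcal T_i$, ending at the last point of $\mathcal T_j$ not after $t+\tau_{ij}$. Commodities are routed by 0–1 flows and share vehicles on each copy.

Let $t^+$ be the next time point after $t$ if that point exceeds $t+1$, and let $t^+=t$ otherwise. After the last time point, the latest possible departure time from $i$ serves as the next point. The departure time on the copy is estimated by $[t,t^+]$, narrowed by shortest-path bounds, and the arrival time by the same interval shifted by $\tau_{ij}$. Each wait $w_i^k\ge0$ must lie in the range allowed by these estimates. The waits of $k$ must add up to $l^k-e^k$ minus its transit time.

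This description gives the following property.

> **(F)** Take a feasible elementary timed path for each commodity. Assign each leg to a copy whose interval $[t,t^+]$ contains its departure time, so that holding arcs join the copies of commodity $k$ into a path from $(o^k,e^k)$ to $(d^k,l^k)$. Then these copies and the true waits are feasible in the relaxation of Shu et al.

**Proposition 2.** *If the time data and time points are integers and routes are elementary, then $z_0(\mathcal T)\le z_R(\mathcal T)$.*

*Proof.* See §EC.1.5. □

Inequalities $\sum_k\alpha_a^kx^k\le y$ that hold for every service on arc $a$, such as (25) of Shu et al., may be added to both models. Theorem 1 and Proposition 2 remain valid, because their proofs construct $x$ and $y$ by summation.

### 4.2. The initial network

Initially, $\mathcal T_i$ consists of $0$, $H$ and the times of the anchors at $i$.

### 4.3. Recovering a CTSNDP-HC solution

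**Lemma 3.** *Consider an optimal solution of $R(\mathcal T)$. If every vertex of $G(x)$ is a point node, then $x$ describes an optimal CTSNDP-HC solution, and $z_R(\mathcal T)=z^*$.*

*Proof.* See §EC.1.6. □

### 4.4. Refining the network

By Lemma 2, a breadth-first search from all anchors in $G(x)$ gives a spanning forest of $G(x)$ rooted at anchors. Label each root with its time. Suppose that a vertex is joined to its parent by a service arc of $a$, and that the parent has label $t$. Give the vertex the label $t+\tau_a$ if it is the head of that arc, and $t-\tau_a$ if it is the tail. For every vertex $(i,I)$ whose label lies in $[0,H]$, add that label to $\mathcal T_i$.

**Lemma 4.** *Every pair added by this procedure belongs to $\Lambda$. If $G(x)$ contains an interval node, at least one of these pairs is new.*

*Proof.* See §EC.1.7. □

This one rule corrects both travel times and holding times.

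### 4.5. Convergence and size bounds

**Theorem 2.** *Let the time data be arbitrary real numbers, let routes have at most $\eta$ arcs, and let each relaxation be solved exactly. Algorithm 1 returns an optimal CTSNDP-HC solution after at most*
$$|\Lambda|\ \le\ 2^{\rho+1}\,|\mathcal K|\,|\mathcal N|\binom{|\mathcal K|\eta+\rho}{\rho}$$
*iterations, and it uses at most $|\Lambda|+2|\mathcal N|$ time points. The bounds on $|\Lambda|$ in Lemma 1(b) and (c) also apply under their hypotheses.*

*Proof.* By Lemma 4, every iteration that does not stop adds a new element of $\Lambda$, and it adds nothing outside $\Lambda$. Time points are never removed. The anchors belong to $\Lambda$ and are present from the start. Hence there are at most $|\Lambda|-1$ refinements and at most $|\Lambda|$ iterations.

Only the initial points $0$ and $H$ can lie outside $\Lambda$. The returned solution is optimal by Lemma 3, and Lemma 1 bounds $|\Lambda|$. □

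For a fixed flat graph and elementary routes, the algorithm thus needs $O(|\mathcal K|^{\beta+1})$ iterations and time points, uniformly over all times and costs. On an oriented tree, it needs at most $2|\mathcal K||\mathcal N|$ iterations. By Lemma 1(b), the bound for elementary routes is polynomial on every network whose travel times are polynomially bounded integers, even if the time windows are arbitrary real intervals.

The iteration bound is unaffected if other refinement strategies add further time points. A primal heuristic may also be used to stop earlier.

## 5. Worst-case instances

### 5.1. Instances that are hard without anchoring

**Proposition 3.** *For every integer $H\ge6$, there are two instances with integer data, horizon $H$, unit travel times and two commodities, with the following properties.*

*(a) The first has one arc. The equality $z_0(\mathcal T)=z^*$ requires at least $H-1$ time points. Algorithm 1 stops within three iterations.*

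*(b) The second has four arcs and zero holding costs. The inequality $z_0(\mathcal T)>0.7z^*$ requires at least $(H-1)/4$ time points. Algorithm 1, with elementary routes, stops within 224 iterations.*

*Proof.* See §EC.1.8. □

These bounds hold for every choice of time points. The refinement of Shu et al. adds at most two points per leg of the relaxed solution. It therefore takes $\Omega(H)$ iterations on (a) at zero tolerance, and on (b) at any tolerance below 30%.

The proof of (b) uses only that individually feasible paths may share a vehicle between consecutive time points. It also applies to the relaxations stated by Boland et al. (2017) and Helber et al. (2026).

### 5.2. Instances that are hard for every interval relaxation

We now show that other cost-independent dominance rules cannot lower the exponent $\beta+1$.

Fix all data of an instance except the costs $(f,c,h)$, and assume integer time data. Partition the departure times of each arc into intervals, possibly singletons. Two solutions are *equivalent* if they have the same routes and corresponding legs depart in the same interval.

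A lower bound $LB$, viewed as a function of the costs, is an *interval relaxation* for these partitions if some set $\mathcal R$ of solutions, the same for all costs, has two properties.

- **(R1)** For every choice of costs, $\mathcal R$ contains an optimal solution.
- **(R2)** If $\mathcal W\in\mathcal R$ and $\mathcal W'$ is an equivalent solution with integer times, then $LB\le z_{fc}(\mathcal W)+z_w(\mathcal W')$.

Property (R1) permits arbitrary cost-independent dominance rules. Property (R2) says that the model does not synchronize departures within an interval.

The proof of Theorem 1 shows that $z_R(\mathcal T)$ is an interval relaxation, with intervals $J_s$ and with $\mathcal R$ the anchored solutions. Under the hypotheses of Proposition 2, so is $z_0(\mathcal T)$. Models that equate the departure times of consolidated commodities explicitly, or use cost-dependent cuts, need not belong to this class.

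**Theorem 3.** *For all integers $\beta\ge1$ and $M\ge2$, there is an instance with integer time data and $2(\beta+1)M+1$ commodities such that every interval relaxation of value $z^*$ has more than $M^{\beta+1}$ intervals on one arc. Its flat graph is acyclic, depends only on $\beta$, and has $\beta+5$ terminals and cycle rank $\beta$. All routes have at most four arcs.*

*Proof.* See §EC.1.9. □

On these instances, Algorithm 1 must use more than $M^{\beta+1}/2$ time points. Conversely, $|\mathcal K|\le5\beta M$, and with $\eta=4$ we have $L+\beta\le21\beta M$. Thus $\binom{L+\beta}{\beta}\le(21\mathrm eM)^\beta$, and Theorem 2 gives at most $2^{O(\beta)}M^{\beta+1}$ time points. For fixed $\beta$, the worst case on this flat graph is $\Theta(|\mathcal K|^{\beta+1})$.

## 6. Conclusions

Requiring services to be connected to releases or deadlines makes DDD exact for the CTSNDP-HC with real time data. It also yields a convergence bound that does not depend on the time resolution or, for elementary routes, on the horizon. No refinement strategy for the earlier relaxation can achieve this.

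The bound can be exponential in the cycle rank, which Theorem 3 shows to be unavoidable for the size of interval relaxations. On dense networks with many distinct travel times and a short integer horizon, the best of our bounds may still be $|\mathcal N|(H+1)$. The effect of the anchoring constraints on practical solution times remains to be measured.

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

The *events* of a commodity are its release, departures, arrivals and deadline. Each wait is the time between two consecutive events at one terminal.

Let $\mathcal W$ be a solution, and let $C$ be a component of $G(\mathcal W)$ without an anchor. Call the anchors and the vertices of the other components *fixed*. Shift all legs whose services lie in $C$ by a common amount $\theta$. Exactly the events at vertices of $C$ move.

Let $\theta^+$ be the least positive shift at which a vertex of $C$ meets a fixed pair. To see that it exists, take a latest vertex of $C$. Some commodity arrives there. Its next event is either its deadline or a departure. Such a departure cannot belong to $C$, since its arrival would be a later vertex of $C$. The next event is therefore at a fixed pair, at the same terminal and strictly later. Symmetrically, there is a greatest negative shift $\theta^-$ at which a vertex of $C$ meets a fixed pair.

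A wait between two moving events, or between two fixed events, does not change. Any other wait is positive at $\theta=0$, is affine in $\theta$, and can vanish only when a vertex of $C$ meets a fixed pair. Hence the shifted solution is feasible for all $\theta\in[\theta^-,\theta^+]$.

The flow cost is constant. Legs that shared a service still do, so the fixed cost cannot increase, by subadditivity of the ceiling. The holding cost is affine in $\theta$. At one of the two endpoints, the total cost is therefore no greater than that of $\mathcal W$.

At that endpoint, $C$ has acquired an anchor or merged with another component. The number of components without an anchor has decreased. Repeating the argument gives an anchored solution with the same routes and no greater cost.

A service graph has at most $L$ edges, so all vertices of an anchored solution lie in the finite set $\Lambda$. There are thus finitely many anchored solutions, and the cheapest one is optimal. □

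### EC.1.2. Proof of Lemma 1

For $\pi\in\mathbb R^{\mathcal N}$, put $\sigma_{ij}=\tau_{ij}+\pi_i-\pi_j$. We can make $\sigma$ vanish on a spanning tree of the underlying undirected multigraph, which leaves at most $\beta$ nonzero values. Alternatively, $\pi=0$ gives $\sigma=\tau$. Choose $\pi$ so that all nonzero values of $\sigma$ are among $\rho$ numbers $\sigma_1,\dots,\sigma_\rho$.

A step changes the quantity $t-\pi_i$ by $0$ or by some $\pm\sigma_r$. If $(i,t)$ is reached from the anchor $(i_0,t_0)$ in at most $L$ steps, then
$$t=t_0-\pi_{i_0}+\pi_i+\sum_{r=1}^{\rho}n_r\sigma_r,\qquad n\in\mathbb Z^\rho,\quad\|n\|_1\le L.$$
There are $\binom{L+\rho}{\rho}$ choices for the absolute values of the entries of $n$, and at most $2^\rho$ choices of signs. There are at most $2|\mathcal K||\mathcal N|$ choices of anchor and terminal. This proves (a).

For (b), the time $t$ lies in $t_0+\gamma\mathbb Z$, in $[0,H]$, and within $L\max_a\tau_a$ of $t_0$. Part (c) is immediate. □

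### EC.1.3. Proof of Lemma 2

Constraints (8) force $g_s=0$ outside $G(x)$. Suppose that a component of $G(x)$ has no anchor, and sum (7) over its vertices. The left side is zero. The right side is the sum of $X_s$ over its edges, which is positive. Hence no solution $g$ exists.

Conversely, suppose that every component has an anchor. For each vertex $v$ of $G(x)$ that is not an anchor, send $\sum_{s\in S\cap\delta^+(v)}X_s$ units from an anchor to $v$ along a simple path of $G(x)$. Count flow against the direction of an arc as negative. This gives (7).

By (4), the total amount sent is at most $L$. Thus $|g_s|\le L\le LX_s$ on every edge of $G(x)$, which gives (8). □

### EC.1.4. Proof of Theorem 1

Let $\mathcal W$ be an anchored solution. Map each pair $(i,t)$ to the node at $i$ whose cell contains $t$. Map each service $(a,t)$ to the arc $s\in S_a$ with $t\in J_s$. For integer data, $t$ is an integer by Proposition 1 and Lemma 1(c), so this arc has not been discarded.

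After holding arcs are inserted, each timed path becomes a walk between the two anchors of its commodity. Let $x^k$ count the traversals of that walk. Let $y_s$ be the total number of vehicles on the services mapped to $s$. Then (2)–(4) hold, as do the additional constraints of the elementary variant when it applies.

Let $t_a^k$ be the sum of the departure times of $k$ on $a$. Then (5) holds. The right side of (6) is the total wait of $k$ at $i$, which is nonnegative.

Every edge of $G(x)$ is the image of an edge of $G(\mathcal W)$. A path from the latter to an anchor maps to a walk from the former to an anchor. Lemma 2 therefore provides $g$. The objective value is $z_{fc}(\mathcal W)+z_w(\mathcal W)$. Choosing $\mathcal W$ optimal, as Proposition 1 allows, proves the theorem.

Finally, let $\mathcal W'$ be a solution with the same routes as $\mathcal W$, whose legs depart in the same sets $J_s$. We may keep $x,y,g$ and compute $t,w$ from $\mathcal W'$. This gives $z_R(\mathcal T)\le z_{fc}(\mathcal W)+z_w(\mathcal W')$, which is (R2). □

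### EC.1.5. Proof of Proposition 2

Take an optimal solution of $R(\mathcal T)$ and a commodity $k$. Sum (2) over the cells of each terminal. Together with the constraints of the elementary variant, this shows that the flat arcs used by $k$ form an elementary $o^k$–$d^k$ path and, possibly, cycles disjoint from it and from each other.

Summing (6) over such a cycle gives minus its travel time, which contradicts $w\ge0$. Hence only the path is present. By (6), the values $t_a^k$ are feasible departure times along it, with waits $w_i^k$.

Map each service arc $s$ from $(i,I)$ to $(j,I')$ to the copy of $(i,j)$ that leaves at $t=\inf I$. Add up the values of $x$ and $y$ that are mapped to each copy. This preserves the capacity constraints and the fixed and flow costs.

By (5), a commodity using $s$ departs in the closure of $I$. If $I$ is a singleton, it departs at $t$. Otherwise $I$ contains an integer, so $\sup I>t+1$ and $t^+=\sup I$. In both cases the departure time lies in $[t,t^+]$.

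Choose $\theta\in J_s$. The copy ends at a time point no later than $t+\tau_{ij}\le\theta+\tau_{ij}$. Since $\theta+\tau_{ij}\in I'$, that time point is at most $\inf I'$. By (2), the next service arc of the commodity, or its deadline, is at a cell no earlier than $I'$. Likewise, its first service arc leaves a cell no earlier than $\{e^k\}$. Holding arcs therefore join the copies into a path.

Property (F) now gives a solution of the relaxation of Shu et al. with cost $z_R(\mathcal T)$. □

### EC.1.6. Proof of Lemma 3

Every used service arc leads from some $(i,\{t\})$ to $(j,\{t+\tau_{ij}\})$. Associate each cell with its midpoint. This value strictly increases along used service arcs and along holding arcs. The support of $x^k$ is therefore acyclic, and the integer unit flow $x^k$ is a single path.

Its service arcs define a feasible timed path with at most $\eta$ legs, which is elementary if this is required. Each used set $J_s$ is a singleton, so (5)–(6) give the true waits. By (3), $y_s$ is at least the number of vehicles needed.

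We obtain a solution of cost at most $z_R(\mathcal T)$. Theorem 1 completes the proof. □

### EC.1.7. Proof of Lemma 4

By (4), $G(x)$ has at most $L$ edges. Each label is thus obtained from an anchor in at most $L$ steps, and every added pair belongs to $\Lambda$.

Let $(j,I)$ be an interval node of minimum depth in the forest. It is not a root, and all its ancestors are point nodes. A service arc between two point nodes has exactly the true travel time. By induction from the root, each ancestor is labeled with its own time.

Let $(i,\{t\})$ be the parent of $(j,I)$. If the joining arc leaves the parent, the definition of service arcs gives $t+\tau_{ij}\in I$. If it enters the parent, the definition gives $t-\tau_{ji}\in I$. In both cases the label of $(j,I)$ lies in $I$. This cell is contained in $[0,H]$ and is disjoint from $\mathcal T_j$, so the label is a new time point. □

### EC.1.8. Proof of Proposition 3

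In both instances, demands, travel times and flow costs are 1, capacities are 2, and time windows are $[0,H]$.

We apply (F), assigning each leg to the last time point not after its departure. All departures below are integers and are strictly earlier than the latest possible departure time from their terminal. They therefore lie in the required intervals $[t,t^+]$. The two commodities are compatible on every shared arc, so inequalities (25) of Shu et al. also hold.

**(a)** Both commodities use the single arc $(1,2)$, whose fixed cost is $H$. Set $h_1^1=h_2^2=1$ and $h_2^1=h_1^2=0$. A joint departure at time $t$ costs
$$H+2+t+(H-1-t)=2H+1.$$
Separate departures cost at least $2H+2$. Hence $z^*=2H+1$.

Suppose that $t\in\mathcal T_1$, $t\le H-3$ and $t+1\notin\mathcal T_1$. Let commodity 1 depart at $t$ and commodity 2 at $t+1$. They use the same copy, so $z_0(\mathcal T)\le2H$. Since $0\in\mathcal T_1$, the equality $z_0(\mathcal T)=z^*$ forces $\{0,\dots,H-2\}\subseteq\mathcal T_1$.

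Here $\Lambda=\{(1,0),(2,1),(1,H-1),(2,H)\}$, and two of these pairs are anchors. Algorithm 1 refines at most twice.

**(b)** The network is the directed cycle $1\to2\to3\to4\to1$, and $h=0$. Arcs $(1,2)$ and $(3,4)$ have fixed cost 100, and the other two have fixed cost 1. Commodity 1 goes from 1 to 4, and commodity 2 from 3 to 2. They traverse the two expensive arcs in opposite orders, so one service on each cannot suffice. Hence $z^*\ge300$.

Suppose that $t\in\mathcal T_1$, $t\le H-6$, and $\mathcal T_1$ has no point in $(t,t+4]$. Give commodity 1 the departure times $t,t+1,t+2$, and commodity 2 the times $t+2,t+3,t+4$. They share one copy of each expensive arc, so
$$z_0(\mathcal T)\le208\le0.7z^*.$$
To prevent this, every point of $\mathcal T_1$ up to $H-6$ needs a successor within distance 4. Starting from 0, this requires at least $(H-5)/4+1=(H-1)/4$ points.

Theorem 2 with $\rho=1$ and $\eta=3$ gives at most $4\cdot2\cdot4\cdot7=224$ iterations. □

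### EC.1.9. Proof of Theorem 3

We first fix all data except the costs. We then show that each of $M^{\beta+1}$ solutions is the unique optimum for some costs, and so belongs to $\mathcal R$. Finally, we choose costs under which each of them forces an interval boundary.

**Network.** The terminals are $1,2,3,4$ and $v_0,\dots,v_\beta$. The arcs are $a=(1,2)$, $b=(3,4)$, and $(2,v_r)$ and $(v_r,3)$ for $0\le r\le\beta$. This network is acyclic and has cycle rank $\beta$.

Put $\Delta_0=0$ and $\Delta_r=M^r$ for $r\ge1$. Arc $(2,v_r)$ has travel time $1+\Delta_r$, and all other arcs have travel time 1.

**Commodities.** Let $n=(\beta+1)M$. Commodities $P_1,\dots,P_n$ and $Q_1,\dots,Q_n$ go from 1 to 4, and $P_{n+1}$ goes from 1 to 2. For $i\le M$, commodity $P_i$ is released at time $i$. All others are released at 0. The common deadline is $H=(\beta+1)M^{\beta+1}+4$.

Set $u_a=2^{n+1}$ and $u_b=2^{n+1}+1$. By the Chinese remainder theorem, there are positive integer demands with $q^{P_1}\equiv0\pmod{u_a}$ and, for $1\le i\le n$,
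$$q^{Q_i}\equiv2^i,\quad q^{P_{i+1}}\equiv-2^i\pmod{u_a},\qquad q^{Q_i}\equiv2^i,\quad q^{P_i}\equiv-2^i\pmod{u_b}.$$
All other arcs have capacity 1, and their fixed cost is 1 in every cost vector below. Their total fixed cost is then the same in all solutions.

**Full solutions.** Call a solution *full* if the load of every service on $a$ and $b$ is a multiple of the capacity.

A sum $\sum_{i=1}^n\varepsilon_i2^i$ with $\varepsilon_i\in\{-1,0,1\}$ has absolute value below $2^{n+1}$, and it is zero only if all $\varepsilon_i$ are zero. Hence a solution is full exactly when, for every $i\le n$,

- $Q_i$ departs with $P_{i+1}$ on $a$, and
- $Q_i$ departs with $P_i$ on $b$.

The total demand on each of these arcs is a multiple of its capacity. A full solution uses the minimum number of vehicles on both, and any other solution uses at least one more.

**A family of solutions.** Choose $(j,m_1,\dots,m_\beta)\in\{1,\dots,M\}^{\beta+1}$. Let the sequence $r_1,\dots,r_n$ consist of $j-1$ zeros, then $m_1$ ones, then $m_2$ twos, and so on up to $m_\beta$ entries $\beta$, followed by zeros. Route $P_i$ through $v_{r_i}$ and $Q_i$ through $v_0$. Define
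$$s_1=j,\qquad s_{i+1}=s_i+\Delta_{r_i}.$$
Let $P_i$ leave terminal 1 at $s_i$ and $Q_i$ at $s_{i+1}$, with no waiting at intermediate terminals.

For $i\le j$ we have $s_i=j\ge i$, and for $i>j$ we have $s_i\ge j+M$. Thus all release times are respected. Both $P_i$ and $Q_i$ depart on $b$ at $s_{i+1}+3$. Moreover,
$$s_{n+1}=j+\sum_{r=1}^{\beta}m_rM^r\le H-4, \tag{9}$$
so all deadlines are met.

We obtain a full solution $\mathcal W$. By uniqueness of base-$M$ expansions, the $M^{\beta+1}$ choices give distinct values in (9).

**Each of these solutions belongs to $\mathcal R$.** We specify flow and holding costs per commodity, that is, as the products $q^kc^k$ and $q^kh^k$.

- Set $f_a=f_b=M$.
- A commodity pays $M+1$ on each arc $(2,v_r)$ outside its prescribed route, and 1 on every other arc.
- Waiting costs 2 per unit of time at terminals other than the origin and destination of the commodity.
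- Commodity $P_1$ pays 1 per unit of time at its origin. All other waiting is free.

The holding cost of $\mathcal W$ is $j-1<M$. A solution that is not full, or that uses another route, has fixed and flow cost at least $z_{fc}(\mathcal W)+M$. It is therefore not optimal.

Consider a full solution with the prescribed routes. Let $s_i'$ be the departure time of $P_i$ on $a$. Let $\omega(k)$ be the total wait of $k$ at intermediate terminals, and put $\omega=\sum_k\omega(k)$. Fullness gives
$$s_i'+\Delta_{r_i}+\omega(P_i)=s_{i+1}'+\omega(Q_i).$$
Since $r_i=0$ for $i<j$, we have $j\le s_j'\le s_1'+\omega$. The holding cost is therefore
$$s_1'-1+2\omega\ \ge\ j-1+\omega.$$
It equals $j-1$ only if $\omega=0$ and $s_1'=j$, and these conditions determine $\mathcal W$. Thus $\mathcal W$ is the unique optimum for these costs, and (R1) gives $\mathcal W\in\mathcal R$.

**The costs of the hard instance.** Set $f_a=f_b=H$, and let each commodity pay 1 on each arc. Commodity $Q_n$ pays 1 per unit of time at terminal 1, and $P_{n+1}$ pays 1 per unit of time at terminal 2. All other waiting is free.

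All full solutions have the same fixed and flow cost. In each of them, $Q_n$ and $P_{n+1}$ depart on $a$ at a common time $t$, so the holding cost is $t+(H-1-t)=H-1$. Any other solution pays at least $H$ more in fixed cost. Hence every full solution is optimal.

Take a solution $\mathcal W$ from the family, and let $t$ be its value in (9). Delay $P_{n+1}$ by one unit of time. The resulting solution $\mathcal W'$ is feasible, has integer times, and has holding cost $H-2$. If $t$ and $t+1$ lie in the same interval of arc $a$, then $\mathcal W'$ is equivalent to $\mathcal W$, and (R2) gives $LB\le z^*-1$.

Consequently, $LB=z^*$ requires the partition of arc $a$ to separate $t$ from $t+1$ for $M^{\beta+1}$ distinct integers $t$. It therefore has more than $M^{\beta+1}$ intervals. □
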